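# Learning Unaliased Relocatable Action Models without the Next-State Function

Claude

*Autonomous unpublished manuscript*

## Abstract

In a relocatable action model, states of the same type share a distribution over outcomes for each action, and a next-state function says where each outcome leads. If that function is unknown, the sharing is useless in the worst case. This paper shows that it becomes useful again when types are known and the environment is *unaliased*: distinct possible outcomes at a state lead to distinct next states. With $n$ states, $m$ actions, $k$ types, and $l$ outcomes, a polynomial-time algorithm estimates every transition distribution to Hellinger distance $\alpha$ from $\tilde O((n+km)l/\alpha^2)$ simulator samples, which is optimal up to logarithms. Near-optimal behavior follows, with or without a simulator, at a cost proportional to $(n+km)l$ in place of $nm$. That factor is also optimal up to logarithms when $k\ge4$ and $8\le l\le m\le n/k$.

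## Introduction

General-purpose reinforcement-learning algorithms must try every action in every state (Kearns & Singh 2002; Brafman & Tennenholtz 2002). Sharper analyses still carry the product $nm$, both online (Szita & Szepesvári 2010) and with a simulator (Azar, Munos, & Kappen 2013). Leffler, Littman, & Edmunds (2007) avoided this product using the relocatable action model (RAM) representation, which Sherstov & Stone (2005) had introduced for problems with many actions. Their algorithm, RAM-Rmax, has a cost proportional to $kml$. It must be given both the type of each state and the next-state function, and they showed that withholding either one restores the general lower bound.

Later work relaxes other assumptions but keeps the effects of outcomes known. Examples include continuous offsets (Brunskill *et al.* 2009), ambiguous effects (Walsh *et al.* 2009), and exogenous inputs (Wan *et al.* 2024). Asadi *et al.* (2019) consider transition distributions that agree up to a permutation, and their regret guarantee takes the permutations as given. Low-rank methods obtain simulator bounds additive in $n$ and $m$, but these depend on the conditioning and on the coherence or spikiness of the value matrices (Sam, Chen, & Yu 2023; Stojanovic, Jedra, & Proutiere 2024).

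Our question comes from a difference between the two halves of the RAM-Rmax paper. The algorithm assumes that an observed transition identifies its outcome. The lower bound for an unknown next-state function uses two outcomes that lead to the same place. *If outcomes can be told apart, does the learner need the next-state function at all?*

We show that it can do without that function at an added cost proportional to $nl$, the size of the function's table. In particular, once a type has been studied, the learner can estimate **all $m$ actions** at a new state for roughly the price of estimating **one** from scratch. We need no separation between outcomes, no minimum probability, and no conditioning assumption. The remainder of the paper defines the problem, proves lower bounds, and then presents the algorithm and its analysis.

## Background

We consider a Markov decision process (MDP) with $n$ states $S$, $m$ actions $A$, next-state distributions $T(s,a)$, known rewards $r(s,a)\in[0,1]$, and discount factor $\gamma<1$. The notation $\tilde O$ hides factors polylogarithmic in $n$, $m$, $l$, and the inverse failure probability $1/\delta$.

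We measure model error by the Hellinger distance $d_H(p,q)=\|\sqrt p-\sqrt q\|_2$. It satisfies
$$d_H(p,q)^2\le\|p-q\|_1\le 2d_H(p,q),\qquad d_H(p,q)^2\le \mathrm{KL}(p\,\|\,q),$$
and it does not increase when both distributions are pushed through the same map. An estimate of a distribution is *$\alpha$-accurate* if it is within Hellinger distance $\alpha$.

### Unaliased Representations

A RAM representation has $k$ types $C$, $l$ outcomes $O$, and three functions:

- The *type function* $\kappa:S\to C$, which we take to be onto.
- The *relocatable action model* $t:C\times A\to\Pr(O)$.
- The *next-state function* $\eta:S\times O\to S$.

Taking action $a$ in state $s$ draws an outcome $o$ from $t(\kappa(s),a)$ and moves the agent to $\eta(s,o)$.

An outcome is *possible* at $s$ if some action gives it positive probability there. The representation is **unaliased** if, for every $s$, the map $\eta(s,\cdot)$ is one-to-one on the possible outcomes. RAM-Rmax uses its observability assumption in this form, since it credits $o$ whenever $\eta(s,o)$ equals the observed next state.

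Our learner knows $\kappa$ and the number $l$, but neither $t$ nor $\eta$. It observes next states only. It can therefore tell whether two trials at the *same* state had the same outcome. It is never told which outcomes correspond across states.

We use two forms of access. A *simulator* returns a sample of $T(s,a)$ for any requested pair. An *online* learner follows a single trajectory without resets. It makes a *mistake* at a timestep if its expected discounted return, given the history, is more than $\epsilon$ below the optimal value of its current state.

## Learning Problems and Analysis

Leffler, Littman, & Edmunds give two families of deterministic combination locks that require $\Omega(mn^2)$ steps. The family with unknown $\kappa$ is unaliased, so our assumption does not remove the need to know the types. In the family with unknown $\eta$, the outcome that opens the lock is aliased with a reset at the other states of the chain. We first show that this aliasing is essential.

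**Deterministic Dynamics.** Suppose the environment is deterministic and unaliased, and a goal is reachable from every state. For each type, the learner maintains a partition of the actions into classes known to share an outcome, starting from singletons. Call $(s,a)$ *resolved* if some action in the class of $a$ has been tried at $s$. The learner repeatedly follows resolved pairs to the nearest unresolved pair and tries it.

A trial may reveal a new successor of $s$, which happens at most $nl$ times overall. Otherwise, it repeats the successor of an action from another class. The two actions then have the same outcome, so their classes merge, which happens at most $k(m-1)$ times. The goal is therefore reached within $n(nl+km)$ steps.

**Stochastic Dynamics.** With randomness, every action may have a different distribution, and there may be nothing to merge. The next theorem sets the target for an algorithm. Its proof adapts standard information-theoretic arguments.

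**Theorem 1** *The following worst-case bounds hold over unaliased environments with known $\kappa$.*

*(a) Let $2\le l\le n$ and $\alpha\le1/8$. Producing $\alpha$-accurate estimates of all $T(s,a)$ with probability $3/4$ requires $\Omega((n+km)l/\alpha^2)$ simulator samples.*

*For (b) and (c), let $l,m\ge8$, $n\ge2l$, $k\ge4$, $\gamma\ge1/2$, and $\epsilon\le1/14$. These parts hold even if $t$ is known.*

*(b) Producing, with probability $3/4$, a stationary policy that is $\epsilon$-optimal at all states requires $\Omega(n\min\{l,m\}/(\epsilon^2(1-\gamma)^3))$ simulator samples.*

*(c) Every online learner, in some environment, makes $\Omega(n\min\{l,m\})$ mistakes with probability at least $1/2$.*

**Proof of (a).** Let $q=\lfloor l/2\rfloor$ and $\beta=8\alpha$, and fix $2q$ distinct states $v_{i,\pm}$. For $\xi\in\{\pm1\}^q$, let $p_\xi(v_{i,\pm})=(1\pm\beta\xi_i)/(2q)$. We use two families.

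In the first, every action gives outcome $(i,\pm)$ probability $(1\pm\beta)/(2q)$, and $\eta(s,(i,\pm))=v_{i,\pm\xi_i(s)}$. Then $T(s,a)=p_{\xi(s)}$, and there are $B=nq$ hidden signs. In the second, $\eta(s,(i,\pm))=v_{i,\pm}$, and $t$ is chosen so that $T(s,a)=p_{\xi(\kappa(s),a)}$. There are then $B=kmq$ hidden signs.

In either family, draw the signs uniformly, and guess each by comparing the estimated probabilities of $v_{i,+}$ and $v_{i,-}$. A wrong guess contributes at least $\beta/q$ to the $\ell_1$ error. Accurate estimates therefore get at most a quarter of the signs wrong.

If all samples were instead uniform on the $2q$ states, so few errors would have probability at most $p_0=\min\{1/2,e^{-B/8}\}$. With $N$ samples, the divergence of the real experiment from this one is at most $N\beta^2$. Writing $\mathrm{kl}$ for binary divergence, data processing gives $N\beta^2\ge\mathrm{kl}(3/4,p_0)=\Omega(B)$. ∎

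The next two constructions use at most four types, which can be split arbitrarily to obtain $k$.

**Proof of (b).** Let $q=\min\{m,\lfloor(l-1)/2\rfloor\}\ge3$ and $\beta=7\epsilon(1-\gamma)\le1/4$. There are $q$ good absorbing states with reward 1 and $q$ bad ones with reward 0. The other $n'\ge n/2$ states are choice states with reward 0.

At a choice state, action $i\le q$ stays put with probability $\gamma$ and has outcome $(i,\pm)$ with probability $(1-\gamma)(1\pm\beta)/2$. Any further actions are copies of action 1. In the base environment, $(i,+)$ leads to the $i$th bad state and $(i,-)$ to the $i$th good state. Environment $(s,i)$ swaps these two destinations at the single choice state $s$.

A policy that exits to a good state with probability $p$ has value $\gamma p/(1-\gamma^2)$. In environment $(s,i)$, choosing $i$ at $s$ with probability at most $1/2$ thus loses at least $\beta/(6(1-\gamma))>\epsilon$. Any policy exceeds probability $1/2$ for at most one $i$ per state.

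Only samples of $(s,i)$ distinguish that environment from the base. Each contributes divergence $(1-\gamma)\beta\ln\frac{1+\beta}{1-\beta}\le3(1-\gamma)\beta^2$. By Pinsker's and Jensen's inequalities, the success probability with $N$ samples, averaged over $(s,i)$, is at most
$$\frac1q+\sqrt{\frac{3(1-\gamma)\beta^2N}{2n'q}}.$$
Requiring this to reach $3/4$ gives the bound. ∎

**Proof of (c).** Let $q=\min\{l,m\}$. Use $q$ exit states, of which one pays reward 1; all other rewards are 0. Every exit leads to the root of a binary tree. Fair coin flips carry the agent down the tree to one of $n'\ge n/4$ leaves. At a leaf, action $i\le q$ has outcome $i$, and further actions copy action 1. Each leaf maps its outcomes to the exits by an independent uniform permutation. Every leaf is almost surely visited infinitely often.

A visit to a leaf is a mistake unless the learner gives the rewarding outcome probability more than $1/2$, because otherwise it loses at least $\gamma/2>\epsilon$. Consider the first $\lfloor q/8\rfloor$ visits to a leaf. Until the rewarding outcome is found, it is uniform over at least $7q/8$ candidates. At each such visit, the chance that it is chosen or given probability more than $1/2$ is at most $16/(7q)$.

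All of these visits are therefore mistakes with probability at least $5/7$. By Markov's inequality, with probability at least $1/2$ this happens at $3n'/7$ or more leaves. Some fixed choice of permutations achieves the same bound. ∎

## Algorithm

Our estimator, *RAM-Match* (Algorithm 1), measures each action carefully at one state of each type. To carry that measurement to another state, it must match the successors of the two states. For this purpose, all states of a type run a shared list of *probe* actions, and successors are matched by how often the probes produce them.

The probes must be cheap, because every state pays for them. A deterministic environment can need about $l$ different probes with few samples each. An environment whose actions spread over half the outcomes can need about $\log l$ probes with about $l$ samples each. A fixed precision suitable for both would cost $l^2$ per state. RAM-Match gives each probe a number of samples proportional to the number of confusions it removes.

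Concretely, define
$$g=\ln(8l),\qquad \Lambda=\ln\frac{2nml^2}{\delta},\qquad u=\left\lceil\frac{150000\,g^3\Lambda}{\alpha^2}\right\rceil,\qquad \rho=\sqrt{\Lambda/u}.$$
A *batch* is $u$ samples, and $N(s,a)$ counts the recorded samples of $(s,a)$. Each state has $2l$ *slots*, which it fills with its distinct successors in order of appearance. For $1\le j\le l$, let $\hat x^{\,j}_{s,a}(y)$ be the square root of the relative frequency of slot $y$ in the first $j$ batches of $(s,a)$. Empty slots have value zero, and we set $\hat x^{\,0}_{s,a}=0$.

A *probe list* is a function $w:A\to\{0,\dots,l\}$. State $s$ has *completed* $w$ if $N(s,a)\ge u\,w(a)$ for all $a$. Its slots then have *signatures*
$$\phi_s^w(y)=\left(\frac{\sqrt{w(a)}}{\rho}\,\hat x_{s,a}^{\,w(a)}(y)\right)_{a\in A}.$$

Each type $c$ has a probe list $w_c$ and a set of *open* actions that remain to be measured. A state is *known* once its type has no open actions and it has completed the type's probe list. Known states stay known.

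---

**Algorithm 1**: The RAM-Match estimator.

**Initialize**: Set each $w_c$ to zero, open all actions for all types, and call Assign$(s)$ for each state in turn.

**Assign**$(s)$: If $\kappa(s)$ has open actions, let $s$ *hold* one that has the fewest holders of that type.

**Visit**$(s)$, for an unknown state $s$ of type $c$:

1. **If** $N(s,a)<u\,w_c(a)$ for some $a$, sample $(s,a)$ once.
2. **Else** sample $(s,b)$ once, where $b$ is the action that $s$ holds. **If** now $N(s,b)=ul$, call Close$(s,b)$.

**Close**$(s,b)$, with $c=\kappa(s)$ and $z=\hat x^{\,l}_{s,b}$:

1. **For** $j=1,\dots,l$, set $w_c(b)\leftarrow j$ **if** there are $j$ disjoint pairs of slots $\{y,y'\}$ satisfying
$$\|\phi_s^{w_c}(y)-\phi_s^{w_c}(y')\|_\infty\le6\quad\text{and}\quad|z(y)-z(y')|\ge(72g+2)\rho/\sqrt j.$$
2. Store a copy of $(s,w_c,z)$ as the *record* of $(c,b)$.
3. Remove $b$ from the open actions of $c$, and call Assign for each of its former holders in turn.

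**Predict**$(s,b)$, for a known state $s$, where $(\kappa(s),b)$ has record $(s^\circ,w,z)$:

1. Find a permutation $\mu$ of the slots with $\|\phi_s^w(y)-\phi^w_{s^\circ}(\mu y)\|_\infty\le2$ for all $y$. If none exists, use the identity.
2. For each slot $y$ of $s$, give mass $z(\mu y)^2$ to the state in that slot, or to $s$ itself if the slot is empty. Return this distribution as $\hat T(s,b)$.

---

The tests in Close are maximum-matching problems, and Predict solves a bipartite matching problem, so the estimator runs in polynomial time. It does not try to recover $\eta$, and different actions may be transferred by different permutations.

The guarantee is in the style of "knows what it knows" learning (Li, Littman, & Walsh 2008), except that the estimator chooses the actions.

**Theorem 2** *Let $\alpha,\delta\in(0,1)$, and run RAM-Match in an unaliased environment with known $\kappa$. Unknown states may be visited in any order, chosen adaptively from the past. With probability at least $1-\delta$, every prediction is $\alpha$-accurate and the total number of samples is at most*
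$$\zeta=ul\,\bigl(km+n(4g+1+\ln m)\bigr)=\tilde O\!\left(\frac{(n+km)l}{\alpha^2}\right).$$
*On the same event, a state first visited after all actions of its type are closed becomes known within $4ulg=\tilde O(l/\alpha^2)$ samples.*

With a simulator, we visit unknown states until none remain and then plan in $\hat T$. Online, we use the Rmax rule. At an unknown state, the agent takes the action that Visit requests. At a known state, it follows an optimal policy for the model in which known states have transitions $\hat T$ and unknown states are absorbing with reward 1. It replans only when a sample is recorded.

**Theorem 3** *Let $\epsilon,\delta\in(0,1)$ and set $\alpha=\epsilon(1-\gamma)^{3/2}/3$. In an unaliased environment with known $\kappa$:*

*(a) With probability at least $1-\delta$, the simulator algorithm returns a policy that is $\epsilon$-optimal at all states, using $\tilde O\bigl((n+km)l/(\epsilon^2(1-\gamma)^3)\bigr)$ samples.*

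*(b) With probability at least $1-2\delta$, the online algorithm makes $\tilde O\bigl((n+km)l/(\epsilon^3(1-\gamma)^5)\bigr)$ mistakes.*

Theorem 2 matches Theorem 1(a) up to logarithms. If $l\le m\le n/k$ and the conditions of Theorem 1(b) hold, Theorem 3(a) is also optimal up to logarithms, and so is Theorem 3(b) for fixed $\epsilon$ and $\gamma$. The factor $(n+km)l$ improves on $nm$ when $l\ll m$ and $kl\ll n$.

## Analysis of the Algorithm

### Accurate Signatures

Imagine drawing $ul$ outcomes for each pair $(s,a)$ in advance and revealing them as requested. For a frequency $\hat p$ based on $N$ trials, Chernoff's bound and $d_H^2\le\mathrm{KL}$ give
$$\Pr\bigl(|\sqrt{\hat p}-\sqrt p|>\sqrt{\Lambda/N}\bigr)\le2e^{-\Lambda}.$$
Take a union bound over states, actions, outcomes, and the $l$ possible numbers of batches. With probability at least $1-\delta$, none of these deviations occurs. We assume this event throughout the proof of Theorem 2.

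Fix a type $c$. Enlarge $O$ to a set $\bar O$ of size $2l$ by adding $l$ *dummy* outcomes of probability zero. Write $x_a(o)=\sqrt{t(c,a,o)}$.

Because the environment is unaliased, each state $s$ of type $c$ has a bijection $\pi_s$ from $\bar O$ to its slots that sends every outcome ever recorded at $s$ to the slot of its successor. Then, whenever the estimate is defined and $j\ge1$,
$$|\hat x^{\,j}_{s,a}(\pi_so)-x_a(o)|\le\rho/\sqrt j.\tag{1}$$
Define true signatures and their distances by
$$\phi^w(o)=\left(\frac{\sqrt{w(a)}}{\rho}\,x_a(o)\right)_{a\in A},\qquad d_w(o,o')=\|\phi^w(o)-\phi^w(o')\|_\infty.$$
The pseudometric $d_w$ is nondecreasing in $w$. By (1), every state that has completed $w$ satisfies
$$\|\phi^w_s(\pi_so)-\phi^w(o)\|_\infty\le1.\tag{2}$$

### The Probe List Is Short

Each increase in the probe list separates pairs of outcomes that were close. The next lemma limits how often this can happen. With time reversed, it is a form of the sparsity bound for parallel greedy spanners (Haeupler, Hershkowitz, & Tan 2023; Bodwin *et al.* 2025). We include a direct proof.

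**Lemma 1** *Let $d_0\le d_1\le\cdots$ be pseudometrics on $\bar O$. Suppose that, for each $i\ge1$, there are $j_i$ disjoint pairs at distance at most $8$ under $d_{i-1}$ and at least $72g$ under $d_i$. Then $\sum_i j_i\le4lg$.*

**Proof.** Let
$$Z_i(o)=\sum_{v\in\bar O}e^{-d_i(o,v)/36}.$$
This quantity lies in $[1,2l]$ and is nonincreasing in $i$.

Take one of the pairs $\{o,o'\}$ from step $i$, and any $v$. By the triangle inequality, one of $d_i(o,v)$ and $d_i(o',v)$ is at least $36g$, so its term is at most $1/(8l)$. Both distances are at least $d_{i-1}(o,v)-8$. Since $e^{8/36}\le5/4$, the other term is at most $\frac54e^{-d_{i-1}(o,v)/36}$. Summing over $v$ gives
$$Z_i(o)+Z_i(o')\le\tfrac54Z_{i-1}(o)+\tfrac14\le\tfrac32Z_{i-1}(o).$$
By symmetry, the sum is also at most $\frac32Z_{i-1}(o')$. Hence
$$Z_i(o)Z_i(o')\le\tfrac14\bigl(Z_i(o)+Z_i(o')\bigr)^2\le\tfrac9{16}Z_{i-1}(o)Z_{i-1}(o').$$

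The pairs are disjoint, so $\sum_o\ln Z_i(o)$ falls by at least $j_i\ln(16/9)\ge j_i/2$ at step $i$. This potential starts at no more than $2l\ln(2l)\le2lg$ and is never negative. ∎

Consider a successful test in Close$(s,b)$, which changes the list from $w$ to $w'$ by setting the entry for $b$ to $j$. Each action is closed only once and $j$ increases through the loop, so $w'\ge w$. By (2), the outcomes behind each of the $j$ pairs satisfy $d_w(o,o')\le8$. By (1) and $j\le l$,
$$|x_b(o)-x_b(o')|\ge\frac{(72g+2)\rho}{\sqrt j}-\frac{2\rho}{\sqrt l}\ge\frac{72g\rho}{\sqrt j},$$
so $d_{w'}(o,o')\ge72g$. Applying Lemma 1 to all successful tests for the type shows that, at all times,
$$\sum_a w_c(a)\le4lg.\tag{3}$$

### Every Consistent Matching Is Good

The probes may leave many matchings plausible. We show that the choice among them matters little.

**Lemma 2** *Let $(s^\circ,w,z)$ be the record of $(c,b)$. If a permutation $\sigma$ of $\bar O$ satisfies $d_w(o,\sigma o)\le4$ for all $o$, then $\|x_b-x_b\circ\sigma\|_2\le\alpha/3$.*

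**Proof.** We first claim that, for every $j\ge1$, there are no $j$ disjoint pairs $\{o,o'\}$ with
$$d_w(o,o')\le4\quad\text{and}\quad|x_b(o)-x_b(o')|\ge74g\rho/\sqrt j.$$
Suppose there were. Then $j\le l$. At iteration $j$ of Close$(s^\circ,b)$, the probe list was at most $w$, so by (2) each pair had observed signatures within distance 6. By (1) and $g\ge2$, its $z$-values differed by at least $(72g+2)\rho/\sqrt j$. The test therefore succeeded, and $w(b)\ge j$. But then each pair has $d_w(o,o')\ge74g>4$, a contradiction.

Now list the pairs $\{o,\sigma o\}$, one for each $o$ that $\sigma$ moves. Each entry meets at most two others, so any $3j-2$ entries include $j$ disjoint pairs. By the claim, at most $3j-3$ of the differences $|x_b(o)-x_b(\sigma o)|$ reach $74g\rho/\sqrt j$. Sorting the differences and grouping them in threes gives
$$\|x_b-x_b\circ\sigma\|_2^2\le3(74g\rho)^2\sum_{j=1}^l\frac1j\le16428\,g^3\rho^2\le\frac{\alpha^2}9.\qquad∎$$

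### Proof of Theorem 2

**Accuracy.** Consider Predict$(s,b)$ with record $(s^\circ,w,z)$. Both $s$ and $s^\circ$ have completed $w$. By (2), the permutation $\pi_{s^\circ}\pi_s^{-1}$ meets the matching condition, so a qualifying $\mu$ is found.

Put $\sigma=\pi_{s^\circ}^{-1}\mu\pi_s$. Using (2) at both states gives $d_w(o,\sigma o)\le1+2+1=4$. Let $\hat p(o)=z(\mu\pi_so)^2$ and $p=t(c,b)$. By (1) and Lemma 2,
$$d_H(\hat p,p)\le\sqrt{2l}\cdot\frac{\rho}{\sqrt l}+\|x_b\circ\sigma-x_b\|_2\le\frac{2\alpha}3.$$

We must also account for the set $U\subseteq O$ of outcomes never recorded at $s$, whose destinations are unknown. Their observed signatures are zero, so by (2) each is within $d_w$-distance 1 of every dummy. Apply Lemma 2 to a permutation that swaps the members of $U$ with distinct dummies and fixes everything else. This gives $2p(U)\le\alpha^2/9$.

Let $f$ send each outcome recorded at $s$ to its successor, and all other outcomes to $s$. Write $f_\#p$ for the image of $p$ under $f$. Then $\hat T(s,b)=f_\#\hat p$, which is within $2\alpha/3$ of $f_\#p$. Moreover,
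$$d_H\bigl(f_\#p,T(s,b)\bigr)^2\le\|f_\#p-T(s,b)\|_1\le2p(U)\le\alpha^2/9.$$
The triangle inequality shows that $\hat T(s,b)$ is $\alpha$-accurate.

**Number of Samples.** By (3), each state takes at most $4ulg$ probe samples. A state whose type has no open actions takes no others, which proves the theorem's last claim.

Each assignment of an action to a state accounts for at most $ul$ further samples. We count assignments by the balancing argument used for the Write-All problem (Kanellakis & Shvartsman 1992). Suppose type $c$ has $n_c$ states. While $v$ actions are open, each has at most $\lceil n_c/v\rceil$ holders: assigning to a least-held action preserves this bound, and the bound only grows as $v$ falls.

A state keeps its action until that action closes. Charge each assignment to that closing, treating any actions left open as closing at the end without reassignment. The number of assignments is then at most
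$$\sum_{v=1}^m\lceil n_c/v\rceil\le m+n_c(1+\ln m).$$
Summing over types and adding the probe samples gives $\zeta$. ∎

### Proof of Theorem 3

Suppose two MDPs have the same rewards, and corresponding transition distributions are within Hellinger distance $\alpha$. Fix a policy and a start state. The affinity $\sum\sqrt{pq}=1-d_H^2/2$ between the two laws of the first $i$ transitions is at least $(1-\alpha^2/2)^i\ge1-i\alpha^2/2$. The expected rewards at step $i$ thus differ by at most $\alpha\sqrt i$. By Jensen's inequality, the values differ by at most
$$\sum_{i\ge0}\gamma^i\alpha\sqrt i\le\frac{\alpha}{(1-\gamma)^{3/2}}=\frac\epsilon3.\tag{4}$$
Part (a) follows from Theorem 2 by applying (4) to the returned policy and to an optimal one.

For part (b), we use the explore-or-exploit argument of Kearns & Singh (2002) and Strehl, Li, & Littman (2006). Consider a timestep $\tau$ at which all current predictions are accurate. Let $\hat\pi$ be the agent's planned policy. Let $M'$ be its planning model with the true transitions substituted at known states. Unknown states pay the maximum reward in $M'$, so two applications of (4) give
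$$V^{\hat\pi}_{M'}\ge V^*_{M'}-2\epsilon/3\ge V^*-2\epsilon/3.$$

Let $D_\tau\in\{0,1,\dots,\infty\}$ be the number of steps until the agent is next in an unknown state. It follows $\hat\pi$ until then, and later rewards are nonnegative. Given the history $\mathcal F_\tau$, its expected return is therefore at least
$$V^*(s_\tau)-\frac{2\epsilon}3-\frac{\mathbb E[\gamma^{D_\tau}\mid\mathcal F_\tau]}{1-\gamma}.$$

Call $\tau$ *flagged* if at most $\zeta$ samples were recorded before it and $\mathbb E[\gamma^{D_\tau}\mid\mathcal F_\tau]>\epsilon(1-\gamma)/3$. On the event of Theorem 2, every mistake is flagged.

Group the flagged timesteps by the next recorded sample. This shows that the sum of $\gamma^{D_\tau}$ over them is always at most $(\zeta+1)/(1-\gamma)$. From any stopping time onward, the conditional expected number of flagged timesteps is thus at most
$$F=\frac{3(\zeta+1)}{\epsilon(1-\gamma)^2}.$$
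By Markov's inequality, each further group of $\lceil2F\rceil$ flagged timesteps occurs with conditional probability at most $1/2$. With probability at least $1-\delta$, there are at most $\lceil2F\rceil\lceil\log_2(1/\delta)\rceil$ in all. Combining this event with that of Theorem 2 and substituting for $\alpha$ gives the bound. ∎

## Conclusion

In unaliased environments, the two kinds of prior knowledge given to RAM-Rmax play different roles. The types are still needed, but the next-state function can be dropped at an additive cost proportional to its size. A shared probe list of $\tilde O(l/\alpha^2)$ samples suffices to transfer every action between states of a type, and it can be built online even when the agent cannot choose which states it visits.

Our bounds for estimating the model match up to logarithms. For near-optimal behavior, we have not determined the best dependence on $l$ when $km$ is much larger than $n$, or the best online dependence on $\epsilon$ and $\gamma$. The constants are large, and we have not evaluated the algorithm experimentally. Future work could also consider environments in which an unknown minority of states are aliased.
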